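\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\yh}{\hat{\mathbf{y}}}

\begin{document}

\title{Non-adaptive group testing with worst-case noise: The exact fraction of defectives that can be listed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider non-adaptive group testing for $d$ defective items among $n$, where $d\to\infty$ and $d=o(n)$. An adversary who knows the design and the defective set flips up to a fixed fraction $q$ of the outcomes. The decoder must output a list of $o(n)$ items that misses at most a fixed fraction $\eta\in(0,1)$ of the defectives. We show that the noise threshold for this task is exactly $\eta(1-\eta)^{1/\eta-1}$ for $\eta\le1/2$, and $2^{-1/\eta}$ for $\eta\ge1/2$. Above the threshold, every design and decoder fail with probability tending to one, however many tests are used. Below it, $O(d\log(n/d))$ tests and $O(n\log(n/d))$ decoding time give a list of $O(d)$ items, for every defective set and every noise pattern. By contrast, the Noisy COMP algorithm of Chan, Che, Jaggi and Saligrama, on its Bernoulli design with any fixed parameters, fails for every $\eta$ once $q>0.15$. For $\eta\ne1/2$ we also find the order of the list size that randomized decoders need near the threshold. For lists of size $O(d)$, we find the exact trade-off between tests and missed defectives in the limit $q\to0$.
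\end{abstract}

\section{Introduction}

In {\it group testing}, introduced by Dorfman~\cite{Dorfman}, one searches for $d$ defective items among $n$ by testing pools of items. A test is positive when its pool contains a defective. Chan, Che, Jaggi and Saligrama~\cite{CCJS} showed that if each outcome is flipped independently with probability $q<1/2$, then a simple column-matching rule, Noisy COMP (NCOMP), finds all the defectives with $O(d\log n)$ tests. In a footnote they suggest that their techniques might extend to {\it worst-case} noise, in which any fraction $q$ of the outcomes may be wrong. We determine how far such an extension can go, for any algorithm.

Our model has four main features.
\begin{itemize}
\item {\it Non-adaptive tests:} All pools are fixed in advance. Our main lower bound restricts neither their number nor their structure.
\item {\it Worst-case noise:} The adversary sees the pools and the defective set before choosing which outcomes to flip.
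\item {\it List output:} Exact recovery is impossible under such noise when $q$ is a positive constant~\cite{Cher}. The decoder therefore outputs a short list, which could be retested in a second stage. It may miss a fraction $\eta$ of the defectives.
\item {\it Small error:} Our lower bounds hold even for randomized algorithms that need only succeed on a random defective set. Our efficient algorithm succeeds on every defective set.
\end{itemize}

Our main result is that, for $d\to\infty$ and $d=o(n)$, the noise threshold is
\begin{equation}\label{eq:qstar}
q^*(\eta)=\begin{cases}\eta(1-\eta)^{1/\eta-1}, & 0<\eta\le 1/2,\\ 2^{-1/\eta}, & 1/2\le\eta<1.\end{cases}
\end{equation}
Thus the fraction of defectives that must be lost is $eq+O(q^2)$ for small $q$, one third at $q=4/27$, and $1/\log_2(1/q)$ for $1/4\le q<1/2$. Extra tests cannot reduce this loss, and an efficient algorithm with $O(d\log(n/d))$ tests comes arbitrarily close to it. NCOMP on a Bernoulli design does not. At $q=1/6$ it can be made to list almost every item or almost no defective, while our algorithm lists $63\%$ of the defectives.

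Section~\ref{sec:back} describes the model and the algorithms, and Section~\ref{sec:main} states the results. Sections~\ref{sec:low} and~\ref{sec:up} prove the lower and upper bounds respectively.

\subsection{Prior Work}

The closest work is that of Cheraghchi~\cite{Cher}. His Lemma~4 lets the adversary report the outcomes of a random subset of the defectives. In our notation it gives $q\le\eta+o(1)$ for zero-error schemes with lists of size $o(n/d^2)$. His constructions, like those of Ngo, Porat and Rudra~\cite{NPR}, miss no defectives, and so tolerate false negatives in only an $O(1/d)$ fraction of the tests. Our Theorem~\ref{thm1} builds on his deletion argument. It lowers the bound from $\eta$ to $q^*(\eta)$, a factor of $e$ for small $\eta$, and covers all lists of size $o(n)$ and all error probabilities bounded away from one. To our knowledge, the threshold was not previously known for any $\eta\in(0,1)$.

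Under independent noise no constant fraction of the defectives need be lost, and the question is the number of tests. Sharp results are given in~\cite{SC} for approximate recovery, and in~\cite{CS} for exact recovery with the standard random designs. Noiseless recovery with one-sided errors is treated in~\cite{MS}.

We borrow several ideas from coding theory. The majority attack behind Theorem~\ref{thm2}, and the use of average distance in Lemma~\ref{lem2}, come from the study of zero-rate list decoding~\cite{Blin,ABP}. Theorem~\ref{thm6} adapts the random-coding argument for list decoding~\cite{Elias}. Theorem~\ref{thm7} spreads a constant-size code along a random graph, in the manner of Alon, Edmonds and Luby~\cite{AEL}, and counts agreements as in~\cite{CCJS,Cher}. Hashing items into small subproblems is also standard in group testing (see for instance~\cite{GW}). The main new step is Lemma~\ref{lem2}, which turns the family of all consistent defective sets into a single short list at the optimal noise level.

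\section{Background}\label{sec:back}

\subsection{Model and Notation}

The design is a $T\times n$ binary matrix $M$, whose rows are the pools. For a set $S$ of items, $y_j(S)$ is $1$ if pool $j$ meets $S$, and $0$ if it {\it avoids} $S$. The defective set $D$ is a uniformly random $d$-set. The adversary sees $M$ and $D$, and produces a vector $\yh$ that differs from $\y(D)$ in at most $qT$ places. A set $S$ is {\it consistent} with $\yh$ if $|S|\le d$ and $\y(S)$ differs from $\yh$ in at most $qT$ places.

The decoder sees $M$ and $\yh$, may toss private coins, and outputs a list $\cL$ of at most $L$ items. It errs if $|D\setminus\cL|>\eta d$. The {\it probability of error} $P_e$ is taken against the best adversary. Since the adversary sees $M$, a random design is no better than its best realization, so the general lower bounds may assume that $M$ is fixed.

Except in Lemma~\ref{lem2}, which is non-asymptotic, $q>0$ and $\eta\in(0,1)$ are fixed, $d\to\infty$ and $n/d\to\infty$. Implied constants may depend on the fixed parameters. We write $\log$ for the binary logarithm, $H$ for entropy in bits, and $\psi(t)=\min\{t,1-t\}$. A {\it Bernoulli($p$) design} has independent entries, each equal to one with probability $p$. Differentiation shows that
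\begin{equation}\label{eq:var}
q^*(\eta)=\max_{0\le u\le1}u^{1/\eta-1}\psi(u)=\sup_{1/2<u<1}u^{1/\eta-1}(1-u).
\end{equation}

We use three standard facts.

\noindent{\bf (F1)} The random transposition walk on permutations of $n$ objects has spectral gap $2/n$~\cite{DS}. Equivalently, for a uniform permutation $\sigma$ and any function $f$,
\[
\mathrm{Var}\,f(\sigma)\le\frac1{2n}\sum_{i<i'}\E\big[f(\sigma\circ(i\,i'))-f(\sigma)\big]^2 .
\]

\noindent{\bf (F2)} If changing one of $k$ independent arguments changes $f$ by at most $b$, then $\Pr(f\ge\E f+t)\le e^{-2t^2/(kb^2)}$~\cite{BLM}.

\noindent{\bf (F3)} Let $m,m_1,\dots,m_T$ be i.i.d., and let $g$ range over the convex hull of $N$ functions with values in $[0,1]$. Since $\psi$ is $1$-Lipschitz, symmetrization, the contraction principle and the maximal inequality for a finite class~\cite{BLM} give
\[
\E\sup_g\Big[\E\psi(g(m))-\frac1T\sum_j\psi(g(m_j))\Big]\le2\sqrt{\frac{2\ln N}{T}} .
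\]

\subsection{Algorithms}

\noindent{\bf Noisy COMP (NCOMP)}~\cite{CCJS}:
The design is Bernoulli($\alpha/d$). An item is listed if at most a fraction $\theta$ of its tests are reported negative. Here $\alpha>0$ and $\theta\in[0,1]$ are constants.

\medskip\noindent{\bf Weighted Listing (WL)}:
Given $\eta$ and a parameter $u\in(1/2,1)$, set
\[
F=u^{1/\eta},\quad r=\Big\lceil\frac1{2u-1}\Big\rceil,\quad \kappa=\frac{1/F-1}{\ln(1/F)},
\]
and $x=F^{1/d}$. The design is Bernoulli($1-x$). For a distribution $\pi$ on the consistent sets, let $D_1,D_2,\dots$ be independent samples from $\pi$, and put
\[
A_k=\E\,x^{|D_1\cup\dots\cup D_k|}.
\]
The decoder chooses $\pi$ to minimize $A_{r+1}$. With $S=D_1\cup\dots\cup D_r$, it computes
\begin{equation}\label{eq:weights}
s_i=\frac{\E\big[x^{|S|}\,\mathbf 1\{i\in S\}\big]}{A_r},\qquad a_i=\min\{1,\kappa s_i\}.
\end{equation}
(If no set is consistent, all $a_i$ are zero.) It lists each item $i$ independently with probability $a_i$, and returns the empty list if this selects more than $3rd$ items.

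\medskip\noindent{\bf Greedy Listing (GL)}:
Given $F\in(0,1)$ and a small $\xi>0$, the design is Bernoulli($1-x$) with $x=F^{1/d}$. A $d$-set is {\it typical} if, for each of its subsets $S$, the fraction of pools avoiding $S$ is within $\xi$ of $x^{|S|}$. The decoder starts from the empty list. While some typical consistent $d$-set has at least $\eta d$ unlisted items, it adds that set to the list.

\medskip\noindent{\bf Block COMP (BCOMP)}:
WL and GL are not computationally efficient, so BCOMP uses WL only on instances of constant size. Fix a $T_0\times n_0$ {\it inner matrix}, whose columns we call symbols. Fix also a table that maps each vector in $\{0,1\}^{T_0}$ to a short list of symbols.

In each of $R$ rounds, every item independently receives a uniform bucket out of $B$ and a uniform symbol. Each bucket of each round has its own $T_0$ tests, which its items join according to the columns given by their symbols. The decoder looks up the outcomes of each bucket in the table. An item gets a {\it vote} whenever its symbol is on the list of its bucket. Items with at least $\tau R$ votes are output. The parameters are chosen in the proof of Theorem~\ref{thm7}.

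\section{Main Results}\label{sec:main}

\subsection{Lower Bounds}

The first three bounds hold for every design and every decoder.

\begin{theorem}\label{thm1}
If $q>q^*(\eta)$ and $L=o(n)$, then $P_e\to1$, whatever the number of tests.
\end{theorem}

On the second branch of (\ref{eq:qstar}), the list must grow as the threshold is approached.

\begin{theorem}\label{thm2}
For each $\eta\in(1/2,1)$ there is $b>0$ with the following property. If $q=q^*(\eta)-\epsilon$ with $0<\epsilon\le b$, and $L\le b^2d/(4\epsilon)$, then $P_e>1/2$ for all large $n$, whatever the number of tests.
\end{theorem}

\begin{theorem}\label{thm3}
If $P_e\to0$ with $L=O(d)$ and $T\le c\,d\log(n/d)$, then some $F\in[0,1]$ satisfies both
\[
cH(F)\ge1-\eta\quad\text{and}\quad F^{1-\eta}-F\ge q.
\]
\end{theorem}

The fourth bound concerns the algorithm of~\cite{CCJS}.

\begin{theorem}\label{thm4}
Let $q>3/20$ and $T/d\to\infty$. For all constants $\alpha$ and $\theta$ there is an adversary against which, with probability tending to one, NCOMP lists either $(1-o(1))n$ items or only $o(d)$ defectives.
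\end{theorem}

\subsection{Upper Bounds}

\begin{theorem}\label{thm5}
Let $q=q^*(\eta)-\epsilon$ with $\epsilon>0$. With suitable parameters and $T=\lceil128\,\epsilon^{-2}d\ln(en/d)\rceil$ tests, WL has $P_e\le e^{-\Omega(d)}$ and list size
\[
L=\begin{cases}3\lceil1/(1-2\eta)\rceil\,d,&\eta<1/2,\\ 3\lceil1/\epsilon\rceil\,d,&\eta\ge1/2.\end{cases}
\]
\end{theorem}

By Theorems~\ref{thm2} and~\ref{thm5}, as $\epsilon\to0$ the least possible $L/d$ stays bounded if $\eta<1/2$, and is $\Theta(1/\epsilon)$ if $\eta>1/2$. The next bound gives a better count of tests when the noise is small.

\begin{theorem}\label{thm6}
Let $F\in(0,1)$ and $q<\min\{F,F^{1-\eta}-F\}$, and put
\[
I(\beta)=F^{1-\beta}\big[H(F^\beta)-H(qF^{\beta-1})\big].
\]
If $c>\max_{\eta\le\beta\le1}\beta/I(\beta)$ and $\xi$ is small enough, then GL with $T=\lfloor c\,d\log(n/d)\rfloor$ tests achieves $P_e\to0$ with $L=O(d)$.
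\end{theorem}

Let $\eta_c(q)$ be the infimum of those $\eta$ for which $P_e\to0$ is achievable with $L=O(d)$ and $T\le c\,d\log(n/d)$.

\begin{corollary}\label{cor1}
Fix $c>1$, and let $F_c$ be the least $F\ge1/e$ with $H(F)\ge1/c$. Then
\[
\lim_{q\to0}\frac{\eta_c(q)}{q}=\frac1{F_c\ln(1/F_c)}.
\]
\end{corollary}

This limit tends to $2/\ln2\approx2.885$ as $c\downarrow1$, and equals $e$ for all $c\ge1/H(1/e)\approx1.054$. So to first order in $q$, a $5.4\%$ excess over the counting bound is as good as an unlimited number of tests.

Finally, the threshold of Theorem~\ref{thm1} can be approached efficiently and with no decoding errors.

\begin{theorem}\label{thm7}
Let $q<q^*(\eta)$. With suitable parameters, BCOMP uses $O(d\log(n/d))$ tests and decodes deterministically in time $O(n\log(n/d))$. With probability $1-o(1)$ over the design, for every defective set and every pattern of at most $qT$ flips, it lists $O(d)$ items and misses fewer than $\eta d$ defectives.
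\end{theorem}

{\bf Note:} The constants in Theorem~\ref{thm7} are large, and we have not optimized them. We do not determine the best constant in the number of tests at fixed $q$, nor the exact threshold when the list must have size $d$.

\section{Proofs of lower bounds}\label{sec:low}

Theorems~\ref{thm1}--\ref{thm3} come from one attack. For odd $K$, let $X_{K,u}$ be a Binomial$(K,u)$ variable divided by $K$, and let $X_{\infty,u}=u$. Define
\[
\phi_K(\beta)=\max_{0\le u\le1}u^{1/\beta-1}\,\E\psi(X_{K,u}).
\]
By (\ref{eq:var}), $\phi_\infty=q^*$.

\begin{lemma}\label{lem1}
Fix $\beta\in(\eta,1)$ and $K$, odd or infinite, with $q>\phi_K(\beta)$. Put $\lambda=L/K$ if $K$ is finite, and $\lambda=Ld/n$ otherwise. Then every design and decoder have
\[
P_e\ge1-\frac{\lambda}{(\beta-\eta)d}-o(1).
\]
\end{lemma}

\noindent{\bf Proof:}
We first describe a basic attack that ignores the budget, and then make its cost concentrate.

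{\it The basic attack.} Let $\ell=\lceil\beta d\rceil$. Split $D$ at random into a set $V_1$ of size $\ell$ and the remainder $C$. If $K$ is finite, also choose disjoint uniformly random $\ell$-sets $V_2,\dots,V_K$ of non-defective items. Let $x_j$ be the fraction of all items that lie outside pool $j$, and let $u_j=x_j^\ell$.

If pool $j$ meets $C$, report $\hat y_j=1$. Otherwise, report the majority of $y_j(V_1),\dots,y_j(V_K)$ when $K$ is finite, and report $\mathbf 1\{u_j<1/2\}$ when $K=\infty$.

For finite $K$, the vector $\yh$ depends only on $C$ and the unordered family $\{V_1,\dots,V_K\}$. Given these, $V_1$ is a uniform member of the family. For $K=\infty$, it depends only on $C$, given which every other item lies in $V_1$ with probability $\ell/(n-d+\ell)\le d/n$. In both cases,
\begin{equation}\label{eq:hide}
\E|\cL\cap V_1|\le\lambda.
\end{equation}

{\it Expected cost.} A uniform $k$-set avoids pool $j$ with probability at most $x_j^k$, and at least
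\[
\Big(x_j-\frac{k(1-x_j)}{n-k}\Big)_+^k\ \ge\ x_j^k-\frac{k}{n-k}.
\]
The last step uses convexity and $kx_j^{k-1}(1-x_j)\le1$. By inclusion--exclusion, the joint law of $y_j(C)$ and the $y_j(V_k)$ is therefore within $o(1)$ of a product law, uniformly over pools. Under that law $y_j(C)=0$ with probability $x_j^{d-\ell}$, and each $y_j(V_k)=0$ with probability $u_j$.

Outcome $j$ is flipped exactly when the pool avoids $C$ and the report differs from $y_j(V_1)$. Using the symmetry of the $V_k$ when $K$ is finite, we get
\begin{equation}\label{eq:cost}
\Pr(\hat y_j\ne y_j(D))=x_j^{d-\ell}\,\E\psi(X_{K,u_j})+o(1).
\end{equation}
Since $x_j^{d-\ell}=u_j^{d/\ell-1}$, this is at most $\phi_K(\beta)+o(1)$.

{\it Concentration.} Call a pool {\it dense} if it has more than $(n/d)\ln d$ items. A dense pool is negative with probability at most $1/d$. The adversary reports all dense pools as positive, which costs $o(T)$ flips with probability $1-o(1)$.

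Let $w_iT$ be the number of non-dense pools containing item $i$, so that $\sum_iw_i\le(n/d)\ln d$. Call $i$ {\it heavy} if $w_i>d^{-1/2}$, and {\it light} otherwise. There are at most $nd^{-1/2}\ln d$ heavy items. Hence, with probability $1-o(1)$, at most $d^{3/4}$ defectives are heavy. Condition on such a set of heavy defectives. The other defectives then form a uniform $d'$-subset of the $n'$ light items, where $d'\sim d$ and $n'\sim n$.

The adversary runs the basic attack on the submatrix of non-dense pools and light items. It then reports as positive every pool that contains a heavy defective, which can only remove flips. Conditionally on the heavy defectives, (\ref{eq:hide}) holds with $n',d'$ in place of $n,d$.

Let $fT$ be the number of flips made by the basic attack on the submatrix, so that $\E f\le\phi_K(\beta)+o(1)$. The roles of the light items (in $C$, in some $V_k$, or unused) can be assigned by a uniform permutation. Exchanging the roles of $i$ and $i'$ changes $f$ by at most $w_i+w_{i'}$. It changes nothing unless one of the two is used, which has probability $O(d/n)$. By (F1),
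\[
\mathrm{Var}\,f=O\Big(\frac dn\sum_{i\ \mathrm{light}}w_i^2\Big)=O\Big(\frac{\ln d}{\sqrt d}\Big).
\]
So the attack is within budget with probability $1-o(1)$. When it is not, the adversary flips nothing.

Success requires $|\cL\cap V_1|\ge(\beta-\eta-o(1))d$. The lemma now follows from (\ref{eq:hide}) and Markov's inequality. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem~\ref{thm1}:}
By continuity, some $\beta\in(\eta,1)$ has $q^*(\beta)<q$. Apply Lemma~\ref{lem1} with $K=\infty$, for which $\lambda=o(d)$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem~\ref{thm2}:}
Let $K$ be odd and $t=\E|2X_{K,u}-1|$. Then $\E\psi(X_{K,u})=(1-t)/2$ and $2u\le1+t$.

As a function of $u$, $t$ is symmetric about $1/2$. It is also convex, being the Bernstein polynomial of a convex function. So it is least at $u=1/2$, where it equals $\E|W|/K$ for a sum $W$ of $K$ independent uniform signs. H\"older's inequality gives $\E|W|\ge(\E W^2)^{3/2}/(\E W^4)^{1/2}\ge\sqrt{K/3}$. Hence $t\ge1/\sqrt{3K}$.

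Put $g=2-1/\eta\in(0,1)$. For $\beta\in[\eta,1)$,
\[
u^{1/\beta-1}\frac{1-t}2\le2^{-1/\beta}(1+t)^{1/\beta-1}(1-t)\le2^{-1/\beta}e^{-gt}.
\]
Since $2^{-1/\beta}\ge1/4$ and $e^{-z}\le1-z/2$ on $[0,1]$, this gives
\[
\phi_K(\beta)\le2^{-1/\beta}-\frac g{14\sqrt K}.
\]
Let $b=\min\{g/30,(1-\eta)/2\}$ and $\beta=\eta+b/\sqrt K$. The derivative of $2^{-1/\beta}$ is less than one on $[1/2,1]$, so $\phi_K(\beta)<q^*(\eta)-b/\sqrt K$.

Take $K$ to be the largest odd integer not exceeding $(b/\epsilon)^2$. Then $q>\phi_K(\beta)$ and $K\ge(b/\epsilon)^2/3$. Lemma~\ref{lem1} gives
\[
P_e\ge1-\frac L{b\sqrt K\,d}-o(1)\ge1-\frac{\sqrt3}4-o(1),
\]
which exceeds $1/2$ for large $n$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem~\ref{thm3}:}
Let $F_j=x_j^d$, with $x_j$ as in the basic attack. Pass to a subsequence along which $T^{-1}\sum_jF_j$ converges, and call the limit $F$.

Suppose first that the adversary flips nothing. Pool $j$ is negative with probability $F_j+o(1)$, so concavity gives $I(D;\cL)\le H(\y(D))\le T(H(F)+o(1))$. When the decoder succeeds, $D$ is described by a subset of $\cL$ and at most $\eta d$ further items. As in Fano's inequality,
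\[
H(D\mid\cL)\le1+P_e\log\binom nd+L+\eta d\log\frac{en}{\eta d},
\]
which is $(\eta+o(1))d\log(n/d)$. Since $H(D)\ge d\log(n/d)$, we obtain $cH(F)\ge1-\eta$.

Now suppose that $F^{1-\eta}-F<q$, and choose $\beta\in(\eta,1)$ with $F^{1-\beta}-F<q$. Run the basic attack on $M$ itself with $K=\infty$. By (\ref{eq:cost}), it flips outcome $j$ with probability at most $F_j^{1-\beta}-F_j+o(1)$. By concavity, its expected cost is at most $(F^{1-\beta}-F+o(1))T$. So it is within budget with probability bounded away from zero. By (\ref{eq:hide}), it causes an error with probability $1-o(1)$. This contradicts $P_e\to0$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem~\ref{thm4}:}
Let $F=e^{-\alpha}$ and $N\sim\mathrm{Poisson}(\alpha)$. The adversary flips outcomes independently, with probability $g(k)$ for a pool containing $k$ defectives. If $\E g(N)<q$, this is within budget with probability $1-o(1)$. The number of tests containing a given item tends to infinity in probability, so the law of large numbers applies to its fraction of negative reports. Markov's inequality then passes from a given item to all but a vanishing fraction of the items of the same status.

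If $\theta>F-q$, choose a positive $q'\in(F-\theta,q)$. Let $g(0)=\min\{1,q'/F\}$, and let $g$ vanish elsewhere. Either no test is reported negative, or the negative fraction of a non-defective item tends to $F-q'<\theta$. Hence $(1-o(1))n$ items are listed.

If $\theta\le F-q$, take $g(0)=0$ and put $q_0=3/20$. The negative fraction of a defective item tends to $\E g(N+1)=\E[Ng(N)]/\alpha$. Since $F-q_0>\theta$, it suffices to arrange that
\[
\E g(N)\le q_0\quad\text{and}\quad\E[Ng(N)]\ge\alpha(F-q_0).
\]
There are three cases.
\begin{itemize}
\item If $\Pr(N\ge1)\le q_0$, flip every positive outcome. Then $\E[Ng(N)]=\alpha$.
\item If $\Pr(N\ge2)\ge q_0$, take $g$ supported on $k\ge2$ with $\E g(N)=q_0$. Then $\E[Ng(N)]\ge2q_0$. This suffices, because $(2+\alpha)e^\alpha\ge2+3\alpha+2\alpha^2\ge7\alpha$ and $q_0>1/7$.
\item Otherwise, take $g(k)=1$ for $k\ge2$, and choose $g(1)$ so that $\E g(N)=q_0$. Then $\E[Ng(N)]=q_0+\alpha-1+F$, and we need $q_0(1+\alpha)\ge(1-\alpha)(1-F)$. This is clear for $\alpha\ge1$. For $\alpha<1$, the bound $1-F\le2\alpha/(2+\alpha)$ reduces it to $43\alpha^2-31\alpha+6\ge0$, which holds because the discriminant is negative. \hfill$\Box$
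\end{itemize}

\section{Proofs of upper bounds}\label{sec:up}

\subsection{Bernoulli Designs}

The next lemma holds for all $1\le d\le n$. We will use it both on the whole problem and on instances of constant size.

\begin{lemma}\label{lem2}
Let $u\in(1/2,1)$, $\delta>0$ and $q+\delta\le u^{1/\eta-1}(1-u)$, and let $T\ge32\,\delta^{-2}d\ln(en/d)$. With probability at least $1-e^{-2\delta^2T}$ over the design of WL, for every $\yh$ and every set $D$ consistent with it, the weights (\ref{eq:weights}) satisfy
\[
\sum_{i\in D}(1-a_i)\le\eta d.
\]
Moreover, $\sum_ia_i\le\kappa rd$ always.
\end{lemma}

\noindent{\bf Proof:}
The last claim holds because $|S|\le rd$ implies $\sum_is_i\le rd$. We prove the first in three steps.

{\it Step 1: Passing to a fresh pool.} For a distribution $\pi$ on sets of size at most $d$ and a pool $m$, let $U_\pi(m)$ be the probability that $m$ avoids a sample from $\pi$. Let $m_1,\dots,m_T$ be the pools of $M$, let $m$ be a fresh Bernoulli pool, and put
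\[
Z=\sup_\pi\Big[\E\psi(U_\pi(m))-\frac1T\sum_j\psi(U_\pi(m_j))\Big].
\]
The functions $U_\pi$ form the convex hull of at most $(en/d)^d$ indicators, so (F3) gives $\E Z\le\delta/2$. Changing one pool changes $Z$ by at most $1/(2T)$. By (F2), $Z\le\delta$ with probability at least $1-e^{-2\delta^2T}$. Fix such a design.

Let $\pi$ be supported on sets consistent with $\yh$, and write $U=U_\pi(m)$. The outcome of pool $j$ on a sample from $\pi$ differs from $\hat y_j$ with probability at least $\psi(U_\pi(m_j))$. Averaging over $j$ and using $Z\le\delta$ gives
\begin{equation}\label{eq:bayes}
\E\psi(U)\le q+\delta.
\end{equation}

{\it Step 2: A bound on the moments.} Note that $\E U^k=A_k$ and $A_1\ge F$. We claim that for $0\le t\le1$,
\begin{equation}\label{eq:poly}
\psi(t)\ge t\Big[\frac{1-u}u+\frac{1-(t/u)^r}{ru}\Big].
\end{equation}
The bracket is at most $1$, since $1/r\le2u-1$. For $t>0$ it is also at most $1/t-1$, by the tangent bound $v^{-1/r}\ge1+(1-v)/r$ applied to $v=(t/u)^r$. This proves (\ref{eq:poly}).

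By hypothesis, $q+\delta\le F(1-u)/u\le A_1(1-u)/u$. Putting $t=U$ in (\ref{eq:poly}), taking expectations and using (\ref{eq:bayes}), we find $A_{r+1}\ge u^rA_1$. The ratios $A_{k+1}/A_k$ are nondecreasing, by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:ratio}
A_{r+1}/A_r\ge u=x^{\eta d}.
\end{equation}

{\it Step 3: From one distribution to every consistent set.} Now let $\pi$ minimize $A_{r+1}$, and let $D$ be any consistent set. As $\pi$ moves toward the point mass at $D$, the derivative of $A_{r+1}$ is $(r+1)(\E x^{|D\cup S|}-A_{r+1})$. By minimality, this is nonnegative. Write $\tilde\E$ for expectation after reweighting the law of $S$ by $x^{|S|}/A_r$. Then (\ref{eq:ratio}) gives
\begin{equation}\label{eq:opt}
\tilde\E\,x^{|D\setminus S|}\ge x^{\eta d}.
\end{equation}

Let $P=\{i\in D:\kappa s_i<1\}$ and $s=\sum_{i\in P}s_i=\tilde\E|P\cap S|$. By convexity, $x^{-k}\le1+k(1/F-1)/d$ for $0\le k\le d$. Since $|D\setminus S|\ge|P|-|P\cap S|$,
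\[
\tilde\E\,x^{|D\setminus S|}\le x^{|P|}\Big(1+\frac{s(1/F-1)}d\Big)\le x^{|P|-\kappa s}.
\]
Comparing with (\ref{eq:opt}) gives $|P|-\kappa s\le\eta d$. The left side equals $\sum_{i\in D}(1-a_i)$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem~\ref{thm5}:}
Take $u=1-\eta$ if $\eta<1/2$, and $u=(1+\epsilon)/2$ otherwise. Then $3rd$ is the stated list size. In both cases $u^{1/\eta}>1/4$, and
\[
u^{1/\eta-1}(1-u)\ge(1-\epsilon)q^*(\eta)>q+\epsilon/2.
\]
Hence for some $\eta'<\eta$ we still have $u^{1/\eta'}>1/4$ and $u^{1/\eta'-1}(1-u)>q+\epsilon/2$. Run WL with $\eta'$ and $u$, so that $\kappa\le3/\ln4<2.2$.

Apply Lemma~\ref{lem2} with $\delta=\epsilon/2$. Given a design as in the lemma, and given $D$ and $\yh$, the numbers of selected items and of unselected defectives are sums of independent indicators. Their means are at most $2.2rd$ and $\eta'd$. By the Chernoff bound, they exceed $3rd$ and $\eta d$ respectively with probability $e^{-\Omega(d)}$. \hfill$\Box$

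\medskip\noindent{\bf Proof of Theorem~\ref{thm6}:}
For $\beta\in[\eta,1]$ write $G=F^{1-\beta}$ and $u=F^\beta$. The hypothesis on $q$ gives $q/G<\psi(u)$, so $I(\beta)>0$. Choose $\gamma>0$ with $I(\beta)\ge\beta/c+4\gamma$ on $[\eta,1]$, and let $J=\lceil2/\gamma\rceil$.

The true set $D$ is typical with probability at least $1-2^{d+1}e^{-2\xi^2T}\to1$. In that case GL misses fewer than $\eta d$ defectives. It remains to show that, with high probability, no $\yh$ makes GL add $J$ sets.

Fix $\yh$ and $d$-sets $D_1,\dots,D_J$ such that each $P_k=D_k\setminus\bigcup_{i<k}D_i$ has at least $\eta d$ items. Reveal the columns of $P_1,P_2,\dots$ in turn. At step $k$ the columns of $C_k=D_k\setminus P_k$ are already known. Let $\beta=|P_k|/d$. If $D_k$ is to be typical, the fraction of pools avoiding $C_k$ must be within $\xi$ of $G$. On these pools the entries of $\y(D_k)$ are conditionally independent, and each is zero with probability $u$.

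Typicality also requires the number of zeros to be within $\xi T$ of $FT=GuT$. So for small $\xi$, uniformly in $\beta$, each permitted pattern on these pools has probability at most $2^{-T(GH(u)-\gamma)}$. At most $2^{T(GH(q/G)+\gamma)}$ patterns lie within distance $qT$ of $\yh$ there. The conditional probability that $D_k$ is typical and consistent is thus at most
\[
2^{-T(I(\beta)-2\gamma)}\le2^{1/c}\,(n/d)^{-\beta d}\,2^{-2\gamma T}.
\]
Given the earlier sets, there are at most $d$ values of $\beta$, and for each at most $2^{Jd}(en/(\eta d))^{\beta d}$ choices of $D_k$. Summing over them gives $2^{O(d)-2\gamma T}$, which is at most $2^{-\gamma T}$ for large $n$ because $T/d\to\infty$.

Multiplying over $k$ and summing over $\yh$ gives total probability at most $2^{T-J\gamma T}\le2^{-T}$. Hence the list may be capped at $L=Jd$. \hfill$\Box$

\medskip\noindent{\bf Proof of Corollary~\ref{cor1}:}
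For the upper bound, fix $F\in(F_c,1/2)$, so that $H(F)>1/c$. Fix $a>1/(F\ln(1/F))$ and put $\eta=aq$. Since $F^{1-\beta}-F\ge\beta F\ln(1/F)$, the hypothesis on $q$ in Theorem~\ref{thm6} holds for small $q$.

Write $u=F^\beta$. If $\beta\ge\eta$ and $u\ge1/2$, then concavity of $H$ and $q\le\beta/a$ give
\[
\frac{I(\beta)}\beta\ge\Big(F\ln\frac1F-\frac1a\Big)\log\frac u{1-u}.
\]
This exceeds $1$ for all $\beta$ below some $\beta_0>0$ that does not depend on $q$. On $[\beta_0,1]$, as $q\to0$, $I(\beta)/\beta$ converges uniformly to
\[
\frac{F\,H(u)}{\beta u}=F\log\frac1F\cdot\Big[1+\frac{-\ln(1-u)/u}{-\ln u/(1-u)}\Big].
\]
The last numerator increases with $u$ and the last denominator decreases. So this expression is least at $\beta=1$, where it equals $H(F)>1/c$. Thus Theorem~\ref{thm6} applies, and $\eta_c(q)\le aq$ for small $q$. Now let $a\downarrow1/(F\ln(1/F))$ and $F\downarrow F_c$.

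For the lower bound, take achievable pairs $(q,\eta)$ tending to $(0,0)$. Theorem~\ref{thm3} gives values $F$ with $cH(F)\ge1-\eta$ and $q\le F^{1-\eta}-F\le\eta F^{1-\eta}\ln(1/F)$. Every limit point of these values satisfies $H(F)\ge1/c$. On that set, $F\ln(1/F)$ is largest at $F_c$. \hfill$\Box$

\subsection{Efficient Decoding}

\noindent{\bf Proof of Theorem~\ref{thm7}:}

{\it The inner matrix.} By (\ref{eq:var}) and continuity, we can choose $0<\eta_0<\eta_1<\eta_2<\eta$, $u\in(1/2,1)$ and $q_1$ with
\[
q<q_1<u^{1/\eta_0-1}(1-u).
\]
For any $d_0\le n_0$, apply Lemma~\ref{lem2} with $(n_0,d_0,q_1,\eta_0)$ in place of $(n,d,q,\eta)$, and fix a $T_0\times n_0$ matrix satisfying its conclusion. The table lists the symbols with $a_i\ge1-\eta_0/\eta_1$.

Every list then has at most $\Lambda d_0$ symbols, where $\Lambda=\kappa r/(1-\eta_0/\eta_1)$ depends on neither $d_0$ nor $n_0$. An unlisted symbol has $1-a_i>\eta_0/\eta_1$. So if a bucket holds at most $d_0$ defectives and suffers at most $q_1T_0$ flips, its list misses at most $\eta_1d_0$ of their symbols.

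{\it The outer parameters.} Put $\rho=(1-q/q_1)/2$ and $\tau=\rho(\eta_2-\eta_1)$. Choose $\zeta>0$ with $\eta/(1+\zeta)>\eta_2$, and let
\[
B=\lceil(1+\zeta)d/d_0\rceil,\qquad R=\lceil C_1\ln(en/d)\rceil.
\]
The constants $d_0$, $n_0$ and $C_1$ will be taken large, in that order. There are $T=RBT_0=O(d\log(n/d))$ tests. The table has constant size, so decoding takes time $O(nR+T)=O(n\log(n/d))$.

{\it Most buckets are good.} Fix a $d$-set $D$ and $V\subseteq D$ with $|V|=\lceil\eta d\rceil$. Call a bucket {\it good} if it holds at most $d_0$ items of $D$, their symbols are distinct, and at least $\eta_2d_0$ of them lie in $V$. Otherwise call it {\it bad}.

The numbers of items of $D$ and of $V$ in a bucket are binomial. Their means tend to $d_0/(1+\zeta)$ and $\eta d_0/(1+\zeta)$, and their variances are at most $d_0$. By Chebyshev's inequality and a union bound over symbol collisions, a bucket is bad with probability at most $O(1/d_0)+d_0^2/n_0$ for large $d$. Choose $d_0$ and then $n_0$ so that this is at most $\rho/2$, and so that $\Lambda d_0/n_0\le\tau/2$.

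The number of bad buckets depends on $Rd$ independent placements, each of which can change it by at most two. By (F2), it exceeds $\rho RB$ with probability at most
\[
\exp\big(-\rho^2RB^2/(8d)\big)\le\exp\big(-\rho^2Rd/(8d_0^2)\big).
\]
There are at most $(2en/d)^d$ pairs $(D,V)$. So for large $C_1$, with probability $1-o(1)$, every pair has at most $\rho RB$ bad buckets.

{\it Few defectives are missed.} Assume this event, and take any $D$, any $V$ and any allowed noise pattern. At most a fraction $q/q_1=1-2\rho$ of the buckets suffer more than $q_1T_0$ flips. Hence at least $\rho RB$ buckets are good and suffer at most $q_1T_0$ flips. Each of them gives at least $(\eta_2-\eta_1)d_0$ votes to items of $V$. In total, $V$ receives at least $\tau RBd_0\ge\tau R|V|$ votes, so some item of $V$ is output. As this holds for every $V$, fewer than $\eta d$ defectives are missed.

{\it The list is short.} Fix any $\yh\in\{0,1\}^T$ before drawing the placements. This fixes the lists of all buckets. Each item then gets a vote in each round independently, with probability at most $\Lambda d_0/n_0\le\tau/2$. So items are output independently, each with probability at most $e^{-\tau^2R/2}$. The probability that some $\yh$ produces at least $L$ items is at most
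\[
2^{RBT_0}\,(en/L)^L\,e^{-\tau^2RL/2}.
\]
If $L\ge d$ and $C_1\ge4/\tau^2$, this is at most $2^{RBT_0}e^{-\tau^2RL/4}$. Since $BT_0=O(d)$, it tends to zero when $L$ is a large enough constant multiple of $d$. \hfill$\Box$

\begin{thebibliography}{14}

\bibitem{Dorfman}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, 1943.

\bibitem{CCJS}
C.~L. Chan, P.~H. Che, S.~Jaggi and V.~Saligrama, ``Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms,'' in \emph{Proc. Allerton}, 2011. arXiv:1107.4540.

\bibitem{Cher}
M.~Cheraghchi, ``Noise-resilient group testing: Limitations and constructions,'' \emph{Discrete Appl. Math.}, vol.~161, 2013. Numbering as in arXiv:0811.2609.

\bibitem{NPR}
H.~Q. Ngo, E.~Porat and A.~Rudra, ``Efficiently decodable error-correcting list disjunct matrices and applications,'' in \emph{Proc. ICALP}, 2011.

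\bibitem{SC}
J.~Scarlett and V.~Cevher, ``Phase transitions in group testing,'' in \emph{Proc. SODA}, 2016.

\bibitem{CS}
J.~Chen and J.~Scarlett, ``Exact thresholds for noisy non-adaptive group testing,'' arXiv:2401.04884.

\bibitem{MS}
D.~McMorrow and J.~Scarlett, ``Optimal non-adaptive group testing with one-sided error guarantees,'' arXiv:2506.10374.

\bibitem{Blin}
V.~M. Blinovsky, ``Bounds for codes in the case of list decoding of finite volume,'' \emph{Probl. Inf. Transm.}, vol.~22, 1986.

\bibitem{ABP}
N.~Alon, B.~Bukh and Y.~Polyanskiy, ``List-decodable zero-rate codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{Elias}
P.~Elias, ``Error-correcting codes for list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.

\bibitem{AEL}
N.~Alon, J.~Edmonds and M.~Luby, ``Linear time erasure codes with nearly optimal recovery,'' in \emph{Proc. FOCS}, 1995.

\bibitem{GW}
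V.~Guruswami and H.-P. Wang, ``Nonadaptive noise-resilient group testing with order-optimal tests and fast-and-reliable decoding,'' arXiv:2311.08283.

\bibitem{DS}
P.~Diaconis and M.~Shahshahani, ``Generating a random permutation with random transpositions,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~57, 1981.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\end{thebibliography}
\end{document}
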